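\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathrm{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\title{Local Asymptotic Power without Honesty:\\ Bias-Aware Intervals under Gaussian Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bias-aware confidence intervals lose power in a dead zone of twice their bias bound. The usual proof that the loss is unavoidable needs a declared bound and uniform coverage. This paper removes both, for a linear target in the white-noise model, using a Gaussian prior to say which sets of truths are negligible. Suppose some interval has pointwise asymptotic coverage, and a given power against a given sequence of alternatives, on a set of positive prior probability. Then a one-sided bias-aware interval has the same coverage and power at almost every truth. When the posterior variance is regularly varying, the resulting power frontier has a closed form. In regression discontinuity with a Mat\'ern prior of smoothness two, the smallest detectable effect is an explicit multiple of $(\log\log n)^{1/10}$ posterior standard deviations. A credible interval widened by a non-random factor needs order $(\log\log n)^{1/2}$.
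\end{abstract}

\section{Introduction}

An honest confidence interval covers its target uniformly over a class that the analyst declares in advance. The standard construction is bias-aware, meaning that the usual interval around a linear estimator is widened by a bound $\bar B$ on its bias \citep{donoho1994,ak2018}. \citet{freeman2026} studies what this does to power. Against a value at distance $\Delta$ from the truth, the one-sided test can promise only
\begin{equation}\label{eq:freeman}
\Phi\big((\Delta-2\bar B)/se-z_{1-\alpha}\big),
\end{equation}
so the values within $2\bar B$ form a \emph{dead zone}. That paper attributes the loss to honesty. It closes by asking when the bound can be tightened, and what the best test is once strict honesty is relaxed.

This paper answers both questions for a relaxation that keeps neither the bound nor the uniformity. The setting is the white-noise model with known noise level and an identified linear target. An interval is called \emph{valid} at a regression function if it has asymptotic coverage $1-\alpha$ with that function held fixed. Its \emph{guaranteed power} there is the lower limit of its power. The analyst holds a Gaussian prior and may ignore any set of functions to which it gives probability zero. Coverage and power are not averaged over the prior.

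The main result is that bias-aware intervals remain exactly optimal (Theorem~\ref{thm:main}). Suppose any interval is valid, with guaranteed power $\gamma>\alpha$ against a sequence of distances $\Delta_n$, on a set of positive prior probability. Then there are a linear estimator and a non-random bound that its bias almost surely obeys for all large $n$, such that \eqref{eq:freeman} is at least $\gamma-o(1)$ at $\Delta_n$. The bias bound and its dead zone are thus conclusions rather than assumptions. Nothing is lost in level, power or distance, and no self-similarity or rate condition is needed.

The frontier is explicit when the posterior variance $v(n)$ of the target is regularly varying with index $-r$, $r\in[0,1]$. Put $\lambda_n=\log\log(1/v(n))$. Against distances $\xi\sqrt{\lambda_nv(n\lambda_n)}$, the best guaranteed power is
\[
\Phi\big((\xi/\kappa_r)^{1/r}-z_{1-\alpha}\big),\qquad \kappa_r^2=8^{1-r}\,r^{-r}(1-r)^{-(1-r)},
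\]
which at $r=0$ is a step from $\alpha$ to one (Theorem~\ref{thm:frontier}). Three further results hold for $0<r<1$. The iterated-logarithm cost is paid at most sample sizes (Theorem~\ref{thm:most}). Widening a credible interval by a non-random factor gives the wrong rate (Corollary~\ref{cor:credible}). The scale of the prior, which plays the part of the smoothness constant in honest inference, can be estimated at no asymptotic cost (Corollary~\ref{cor:scale}).

A toy example shows the mechanism. Let the target be standard normal and the data uninformative. No interval can surely cover the truth and exclude the value $\Delta$ below it at two truths that are $\Delta$ apart. The set of truths that a procedure serves must therefore avoid the difference $\Delta$. The half-line $[-\Delta/2,\infty)$ serves all truths in $(-\Delta/2,\Delta/2)$, and no set that avoids the difference misses much less probability. In the real problem each sample size forbids a difference in its own direction, and a competitor might hope to fail on one small set at all sample sizes together. Proposition~\ref{prop:key} shows that this saves at most a universal constant factor.

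The three regimes of \citet{freeman2026}, in which the bound is comparable with the standard error, dominates it or is negligible, now arise from the prior.

\begin{example}[Regression discontinuity]\label{ex:rd}
Observe $dY(x)=f(x)\,dx+n^{-1/2}dW(x)$ on the real line, with target the jump $f(0+)-f(0-)$. Under the prior the two sides are independent stationary Gaussian processes with the Mat\'ern spectral density $S(\omega)=\tau^2(1+\omega^2)^{-p/2}$, $p>1$. Section~\ref{sect:app} shows that $r=1-1/p$, so $p=5$ gives the familiar rate $n^{-2/5}$. The optimal bound has the order of the standard error.
\end{example}

\begin{example}[Severely ill-posed instrumental variables]\label{ex:iv}
In a stylised sequence form, $y_j=e^{-j}\theta_j+n^{-1/2}W_j$ and the target is $\sum_j\theta_j/j$, with independent standard normal $\theta_j$. Then $v(n)=\sum_jj^{-2}/(1+ne^{-2j})\sim2/\log n$, so $r=0$. The bound dominates, and every valid interval has a dead zone of half-width $4\sqrt{\log\log\log n/\log n}$, to first order.
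\end{example}

\begin{example}[Weighted averages]\label{ex:avg}
For a target $\int wf$ with $w$ square integrable, $nv(n)$ has a finite positive limit. Then $r=1$, the bound is negligible, and the frontier is the usual Gaussian power curve.
\end{example}

\subsection*{Related literature}

\citet{donoho1994} and \citet{ak2018} prove optimality of linear bias-aware procedures under uniform coverage over a convex class. \citet{low1997} and \citet{cailow2004} show that uniform coverage prevents adaptation. Lemma~\ref{lem:calib} is the Donoho calculation for a ball, where the optimal estimators are ridge estimators \citep{li1982}. The factor in Corollary~\ref{cor:twosided} is also the one in \citet{donoho1994}. These results do not apply here. The balls involved have prior probability zero, and a competitor may give up on every least-favourable function.

Without uniformity, nonparametric estimators can be superefficient at every parameter value \citep{blz1997}, and bands can adapt over two H\"older balls \citep[Corollary~1]{hn2011}. \citet{ak2020} accordingly regard honesty as what makes optimality well defined. Fixed-parameter lower bounds on rates appear in \citet{rb1990}, and \citet[Proposition~2]{freeman2026} dispenses with uniformity under partial identification. The approach here follows \citet{lecam1953}, who confined parametric superefficiency to a null set.

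The almost-sure criterion comes from \citet{cox1993} and \citet{freedman1999}. They show that posterior credible balls undercover infinitely often at almost every draw from the prior. \citet{kvv2011} study credible intervals for linear functionals, and \citet{branson2019} use Gaussian priors in regression discontinuity. \citet{gn2010} and \citet{svv2015} obtain rate-adaptive bands and balls after removing an exceptional set of functions. None of these papers determines the best almost surely valid interval for a linear target.

Three ideas in the proofs are borrowed. The second-moment step follows \citet{ce1952}, the ball of iterated-logarithm radius is that of \citet{strassen1964}, and the mixture argument in Theorem~\ref{thm:most} is standard in signal detection \citep[e.g.][]{ds2001}.

\section{Main result}\label{sect:main}

Section~\ref{sect:setup} describes the bias-aware intervals, Section~\ref{sect:lower} shows that no interval improves on them, and Section~\ref{sect:frontier} computes what they achieve.

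Let $H$ be the Hilbert space of square-summable sequences, $\bar\Phi=1-\Phi$ and $z_\gamma=\Phi^{-1}(\gamma)$. Fix $\alpha\in(0,1)$. The letter $C$ denotes universal constants that may change between lines. The normal hazard rate is increasing and lies between $x$ and $x+1/x$ at $x>0$, which gives
\begin{align}
\bar\Phi(x-t)&\le e^{2xt}\,\bar\Phi(x) &&(x\ge1,\ t\ge0),\label{eq:T1}\\
\bar\Phi(x')&\le e^{-(x'^2-x^2)/2}\,\bar\Phi(x) &&(x'\ge x\ge0).\label{eq:T2}
\end{align}
Three standard inequalities for finite centred Gaussian vectors $X,X'$ are used \citep[Ch.~2]{at2007}.
\begin{itemize}
\item Sudakov--Fernique: if $\E(X_i-X_j)^2\le\E(X'_i-X'_j)^2$ for all $i,j$, then $\E\max X\le\E\max X'$.
\item Slepian: if the variances agree and the correlations of $X$ are no larger than those of $X'$, then $\max X$ stochastically dominates $\max X'$.
\item Borell: $\Pr\{\max X>\E\max X+t\}\le\exp\{-t^2/(2\max_i\E X_i^2)\}$ for $t>0$.
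\end{itemize}

\subsection{Bias-aware intervals under a prior}\label{sect:setup}

\begin{assumption}\label{ass:model}
The data and the target are
\[
y=A\theta+n^{-1/2}W,\qquad \beta(\theta)=\ip L\theta,
\]
where $A$ is a known bounded injective operator on $H$, $L\in H$ is known and nonzero, and $W$ is a sequence of independent standard normals. Under the prior $\mu$ the coordinates of $\theta$ are independent standard normals.
\end{assumption}

Here $\ip L\theta$ and the coordinates of $A\theta$ are series. They converge on a Borel linear space that contains $H$ and has prior probability one, and $\theta$ ranges over that space. For $w\in H$, the statistic $\ip wy$ is the limit of the partial sums along a subsequence that converges almost surely under the joint law of $(\theta,W)$. At almost every $\theta$ it is normal with mean $\ip{A^*w}\theta$ and variance $\norm w^2/n$. Each argument below uses only countably many $w$. For $h\in H$, the law of $\theta+h$ has density $\exp(\ip h\theta-\norm h^2/2)$ with respect to $\mu$, by the Cameron--Martin formula \citep[Section~2.4]{bogachev1998}.

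Assumption~\ref{ass:model} covers any centred infinite-dimensional Gaussian prior, with bounded covariance operator, on a function $f$ observed in white noise. Take for $(\theta_j)$ an orthonormal basis of the closed mean-square span of the coefficients of $f$. The target may be any nonzero element of that span. A known prior mean can be subtracted from the data and the target.

\begin{definition}\label{def:valid}
Let $\mathcal B_n$ be any sequence of intervals, possibly randomised, and write
\[
p_n(\theta,\Delta)=\Pr\nolimits_\theta\{\beta(\theta)-\Delta\notin\mathcal B_n\}.
\]
The sequence is \emph{valid} at $\theta$ if $\limsup_np_n(\theta,0)\le\alpha$. Its \emph{guaranteed power} at $\theta$ against non-random distances $\Delta_n>0$ is $\liminf_np_n(\theta,\Delta_n)$.
\end{definition}

As in \citet{freeman2026}, the truth is fixed and the tested value moves. Values above the truth are handled by changing the sign of $L$.

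For $m\in[0,\infty)$ define
\[
e_m=(I+mA^*A)^{-1}L,\qquad w_m=mAe_m,\qquad b(m)=\norm{e_m},\qquad v(m)=\ip L{e_m},
\]
and put $u_m=e_m/b(m)$ and $Z_m=\ip{u_m}\theta$. The ridge estimator $\hat\beta_m=\ip{w_m}y$ is the posterior mean when the prior variance is multiplied by $m/n$. Since $L-A^*w_m=e_m$, its bias and standard error are
\[
\hat B=-b(m)Z_m,\qquad se_n(m)=\norm{w_m}/\sqrt n .
\]
Under $\mu$ each $Z_m$ is standard normal, and $v(n)$ is the posterior variance of $\beta$. If $L$ lies in the range of $A^*$, allow also $m=\infty$. Then $w_\infty$ is the solution of $A^*w=L$ of least norm, and $b(\infty)=\hat B=0$.

Let $\nu$ be the spectral measure of $A^*A$ at $L$. Then
\begin{equation}\label{eq:spec}
v(m)=\int\frac{d\nu(t)}{1+mt},\qquad \ip{e_m}{e_{m'}}=\int\frac{d\nu(t)}{(1+mt)(1+m't)} .
\end{equation}
Injectivity gives $\nu\{0\}=0$, so $v$ and $b$ decrease to zero. Also $v(m)=b(m)^2+m\norm{Ae_m}^2$ and $v'(m)=-\norm{Ae_m}^2$. In terms of the elasticity $r(m)=-mv'(m)/v(m)\in[0,1)$,
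\begin{equation}\label{eq:elast}
b(m)^2=(1-r(m))\,v(m),\qquad m\norm{Ae_m}^2=r(m)\,v(m).
\end{equation}

\begin{definition}\label{def:ba}
The \emph{bias-aware interval} with tuning $m$ and radius $R>0$ is
\[
\big[\,\hat\beta_m-\bar B-z_{1-\alpha}\,se_n(m),\ \infty\big),\qquad \bar B=R\,b(m).
\]
\end{definition}

This interval is honest over the ball $\{\norm\theta\le R\}$. For $m>0$ it has
\begin{equation}\label{eq:power}
p_n(\theta,\Delta)=\Phi\big((\Delta+\hat B-\bar B)/se_n(m)-z_{1-\alpha}\big).
\end{equation}
If $|\hat B|\le\bar B$ and $2\bar B+s\cdot se_n(m)\le\Delta$, its size is therefore at most $\alpha$ and its power is at least $\Phi(s-z_{1-\alpha})$. The same holds for $m=0$, where the interval is non-random, outside the null set $\{|\hat B|=\bar B\}$.

\begin{lemma}[Calibration]\label{lem:calib}
For every $n$, $\Delta>0$ and $s>0$ there are $m\in[0,\infty]$ and $R>0$ with
\[
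2R\,b(m)+s\cdot se_n(m)\le\Delta
\]
such that, if $m<\infty$, the vector $h=2Ru_m$ satisfies $\ip Lh=\Delta$ and $\sqrt n\norm{Ah}\le s$.
\end{lemma}
\begin{proof}
Let $Q=\sqrt n\Delta/s$ and $q(m)=v(m)/\norm{Ae_m}$, which is continuous on $[0,\infty)$. For finite $m$ take $R=\Delta b(m)/(2v(m))$. Then $h=\Delta e_m/v(m)$, so $\ip Lh=\Delta$ and $\sqrt n\norm{Ah}=sQ/q(m)$.

If $q(0)\ge Q$, take $m=0$, for which $2Rb(0)=\Delta$ and $se_n(0)=0$. If $q(m)=Q$ for some $m>0$, take that $m$, for which
\[
2Rb(m)+s\cdot se_n(m)=\Delta\,\frac{b(m)^2+m\norm{Ae_m}^2}{v(m)}=\Delta .
\]
Otherwise $\norm{w_m}\le q(m)<Q$ for all $m$. Since $A^*w_m=L-e_m\to L$, a weak cluster point of $w_m$ solves $A^*w=L$ and has norm at most $Q$. Take $m=\infty$.
\end{proof}

The next lemma holds whatever the spectrum of $A$, which is why Theorem~\ref{thm:main} needs no rate condition. Write $\rho(m,m')=\ip{u_m}{u_{m'}}\in(0,1]$ for the correlation of $Z_m$ and $Z_{m'}$, and put $D=-\log\rho$.

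\begin{lemma}[The bias process]\label{lem:process}
Let $0\le m\le m'\le m''<\infty$.
\begin{enumerate}[(i)]
\item $D(m,m'')\ge D(m,m')+D(m',m'')$.
\item $b(m')/b(m)\le\rho(m,m')\le v(m')/\big(b(m)b(m')\big)$.
\item Let $m_0\in[0,\infty)$ and $x\ge1$. If $I$ is a countable subset of $\{m:D(m_0,m)\le x^{-2}\}$, then $\mu\{\sup_{m\in I}|Z_m|>x\}\le C\bar\Phi(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $(1+m't)/(1+mt)$ is nondecreasing in $t$, and $(1+m't)/(1+m''t)$ is nonincreasing. Their covariance is therefore nonpositive under the probability measure proportional to $(1+m't)^{-2}d\nu(t)$. By \eqref{eq:spec}, this says that
\[
\ip{e_m}{e_{m''}}\,b(m')^2\le\ip{e_m}{e_{m'}}\ip{e_{m'}}{e_{m''}} .
\]
Divide by $b(m)b(m')^2b(m'')$ and take logarithms.

(ii) By \eqref{eq:spec}, $b(m')^2\le\ip{e_m}{e_{m'}}\le v(m')$.

(iii) It suffices to bound $\mu\{\max_IZ_m>x\}$ for a finite $I$ that contains $m_0$ and lies on one side of it. The residuals $X_m=Z_m-\rho(m_0,m)Z_{m_0}$ are independent of $Z_{m_0}$ and have variances $1-\rho(m_0,m)^2\le2x^{-2}$. By (i), for $m,m'\in I$,
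\[
\E(X_m-X_{m'})^2\le\E(Z_m-Z_{m'})^2\le2D(m,m')\le2\,|D(m_0,m)-D(m_0,m')| .
\]
Let $X^*=\max_IX_m\ge0$. Sudakov--Fernique, applied against $\sqrt2$ times a Brownian motion on $[0,x^{-2}]$, gives $\E X^*\le2/x$. Borell's inequality then gives $\mu\{xX^*>2+t\}\le e^{-t^2/4}$, so $\E e^{2xX^*}\le C$. Finally $Z_m\le\max(Z_{m_0},0)+X^*$. Conditioning on $X^*$ and using \eqref{eq:T1},
\[
\mu\{\max\nolimits_IZ_m>x\}\le2\,\E\bar\Phi(x-X^*)\le2\bar\Phi(x)\,\E e^{2xX^*}\le C\bar\Phi(x).
\]
\end{proof}

\subsection{A lower bound without honesty}\label{sect:lower}

Say that a set $K$ \emph{avoids} $h$ if no two of its points differ by $h$. The set $\{|Z_{m_n}|<R_n\text{ for all }n\}$ avoids every $2R_nu_{m_n}$. The following proposition shows that no set with this property has a much smaller complement.

\begin{proposition}[Sets that avoid the least-favourable shifts]\label{prop:key}
Let $(m_n,R_n)$, $n\in\mathcal N$, be a countable family in $[0,\infty)\times(0,\infty)$. If a Borel set $K$ avoids $h_n=2R_nu_{m_n}$ for every $n\in\mathcal N$, then
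\[
\mu\{|Z_{m_n}|>R_n\text{ for some }n\in\mathcal N\}\le C\,\mu(K^c).
\]
\end{proposition}
\begin{proof}
It suffices to treat finite $\mathcal N$. Call the left side $P$.

\emph{Step 1: one shift.} Let $F\subset\{Z_{m_n}>R_n\}$ be Borel. The set $(F\cap K)-h_n$ lies in $K^c$. By the Cameron--Martin formula its measure is
\[
\int_{F\cap K}e^{2R_n(Z_{m_n}-R_n)}\,d\mu\ \ge\ \mu(F\cap K).
\]
The set $F\setminus K$ also lies in $K^c$. Hence
\begin{equation}\label{eq:oneshift}
\mu\big(K^c\cap(F\cup(F-h_n))\big)\ge\mu(F)/2 .
\end{equation}
In particular $\mu(K^c)\ge\bar\Phi(R_n)/2$, which proves the claim if some $R_n<3$. So let all $R_n\ge3$, and put
\[
x_n=R_n-1/R_n>2,\qquad E_n=\{|Z_{m_n}|\ge x_n\}.
\]
Take $F=\{R_n<Z_{m_n}\le R_n+1/R_n\}$. Both $F$ and $F-h_n$ lie in $E_n$. By \eqref{eq:T2} and \eqref{eq:T1}, $\mu(F)\ge(1-e^{-1})e^{-2}\bar\Phi(x_n)$. Thus \eqref{eq:oneshift} gives
\begin{equation}\label{eq:first}
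\mu(K^c\cap E_n)\ge\bar\Phi(x_n)/C .
\end{equation}

\emph{Step 2: thinning.} Run through $\mathcal N$ in nondecreasing order of $x_n$. Keep $n$ unless $D(m_k,m_n)\le x_k^{-2}$ for some $k$ already kept. Let $\Sigma$ be the sum of $\bar\Phi(x_k)$ over kept $k$. Every $n$ has a kept $k$ with $x_k<R_n$ and $D(m_k,m_n)\le x_k^{-2}$. Lemma~\ref{lem:process}(iii) therefore gives
\begin{equation}\label{eq:cover}
P\le C\min(\Sigma,1).
\end{equation}
Distinct kept indices satisfy
\begin{equation}\label{eq:pack}
D(m_k,m_l)>1/\min(x_k,x_l)^2 .
\end{equation}

\emph{Step 3: pairs.} Take distinct kept $k,l$ with $x_k\le x_l$, and write $\rho=\rho(m_k,m_l)$. Call the pair \emph{far} if $\rho\le x_l^{-2}$ and \emph{near} otherwise.

For a far pair, the joint density of $(Z_{m_k},Z_{m_l})$ at $(z,z')$ is at most $C\exp\{-(z^2+z'^2)/(2+2\rho)\}$. Also $x/\sqrt{1+\rho}\ge x-1/(2x)$ for $x\in\{x_k,x_l\}$. By \eqref{eq:T1}, $\mu(E_k\cap E_l)\le C\bar\Phi(x_k)\bar\Phi(x_l)$. The far pairs therefore contribute at most $C\Sigma^2$ in total.

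For a near pair, on $E_k\cap E_l$ one of the four variables $\pm Z_{m_k}\pm Z_{m_l}$ is at least $x_k+x_l$. Each has variance at most $2+2\rho$, and
\[
\frac{(x_k+x_l)^2}{2+2\rho}\ \ge\ \Big(\frac{x_k+x_l}2\Big)^2\Big(1+\frac{1-\rho}2\Big)\ \ge\ x_k^2+\frac{x_l^2-x_k^2}4+\frac{x_l^2(1-\rho)}8 .
\]
By \eqref{eq:T2},
\begin{equation}\label{eq:near}
\mu(E_k\cap E_l)\le4\bar\Phi(x_k)\exp\Big\{-\frac{x_l^2-x_k^2}8-\frac{x_l^2(1-\rho)}{16}\Big\}.
\end{equation}
Fix $k$ and an integer $j\ge0$, and put $Q=x_k^2+j+1$. Consider the near $l$ with $Q-1\le x_l^2<Q$ and with $m_l$ on a given side of $m_k$. List them in order of distance from $m_k$. By \eqref{eq:pack} and Lemma~\ref{lem:process}(i), the $i$th has $D(m_k,m_l)\ge i/Q$. For that index,
\[
x_l^2(1-\rho)\ge(Q/2)(1-e^{-i/Q})\ge\min(i,Q)/4 .
\]
Nearness gives $D(m_k,m_l)<\log Q$, so the list has at most $Q\log Q$ entries. The sum of \eqref{eq:near} over the list is thus at most
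\[
4\bar\Phi(x_k)\,e^{-j/8}\Big(\sum_{i\ge1}e^{-i/64}+Q\log Q\;e^{-Q/64}\Big)\le C\,e^{-j/8}\,\bar\Phi(x_k).
\]
Summing over the two sides, $j$ and $k$, the near pairs contribute at most $C\Sigma$.

\emph{Step 4: conclusion.} Let $N$ count the kept $k$ for which $E_k$ occurs. Step~3 gives $\E N^2\le C(\Sigma+\Sigma^2)$. By \eqref{eq:first} and the Cauchy--Schwarz inequality,
\[
\Sigma^2\le C\big(\E[N\mathbf 1_{K^c}]\big)^2\le C\,\mu(K^c)\,(\Sigma+\Sigma^2).
\]
Hence $\min(\Sigma,1)\le C\mu(K^c)$, and \eqref{eq:cover} completes the proof.
\end{proof}

Proposition~\ref{prop:key} is informative when $K$ has probability near one. The next lemma shows that positive probability is enough in the limit. Since $A$ is injective, $H$ has an orthonormal basis $g_1,g_2,\dots$ inside the range of $A^*$. Write $V(\theta)=(\ip{g_j}\theta)_{j\le J}$, suppressing $J$. If $\norm{Ah_n}\to0$, then $V(h_n)\to0$ for every $J$. As $J$ grows, these vectors generate the Borel sets up to null sets.

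\begin{lemma}[Zero--one law]\label{lem:01}
In Proposition~\ref{prop:key}, let $\mathcal N\subset\mathbb N$, $\mu(K)>0$ and $\norm{Ah_n}\to0$. Then, almost surely, $|Z_{m_n}|\le R_n$ for all but finitely many $n\in\mathcal N$.
\end{lemma}
\begin{proof}
The idea is to tile the space with translates of a piece that $K$ nearly fills. Fix $\epsilon\in(0,1)$. The sequence $\theta^\perp=\theta-\sum_{j\le J}V_jg_j$ is independent of $V$. Put
\[
\psi(x)=\mu\Big\{\theta^\perp+\sum\nolimits_{j\le J}x_jg_j\in K\Big\},\qquad x\in\mathbb R^J,
\]
so that $\psi(V)=\mu(K\mid V)$. By martingale convergence, for some $J$ the set $\{\psi>1-\epsilon\}$ has positive Lebesgue measure. By Lebesgue's differentiation theorem there is a half-open cube $U$, of side $\eta\le1/J$, over which $1-\psi$ averages less than $\epsilon$. Let $U'$ be the concentric cube with a fraction $1-\epsilon$ of its volume, and define
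\[
K'=\bigcup_{z\in\eta\mathbb Z^J}\Big\{\theta:\ V(\theta)-z\in U',\ \ \theta-\sum\nolimits_{j\le J}z_jg_j\in K\Big\}.
\]
Let $\tilde V\in U$ be $V$ reduced modulo $\eta\mathbb Z^J$. The normal density is unimodal and below one, so $\tilde V$ has density at most $(1/\eta+1)^J\le3\eta^{-J}$. Therefore
\[
1-\mu(K')\le\mu\{\tilde V\notin U'\}+\E[1-\psi(\tilde V)]\le6\epsilon .
\]
Distinct lattice translates of $U'$ are separated by a fixed positive distance, and $V(h_n)\to0$. For large $n$, two points of $K'$ that differ by $h_n$ must therefore share the same $z$. They would then give two points of $K$ that differ by $h_n$. So $K'$ avoids $h_n$ for all large $n$. By Proposition~\ref{prop:key}, the probability that $|Z_{m_n}|>R_n$ infinitely often is at most $C\epsilon$. Let $\epsilon\downarrow0$.
\end{proof}

It remains to connect intervals with avoidance. Let $h\in H$ have $\ip Lh=\Delta$. The value tested under $\theta$ is then the true value under $\theta-h$, and the Neyman--Pearson lemma gives, for every interval,
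\begin{equation}\label{eq:NP}
p_n(\theta,\Delta)\le\Phi\big(\sqrt n\norm{Ah}+\Phi^{-1}(p_n(\theta-h,0))\big).
\end{equation}
For $\gamma\in(\alpha,1)$ write $s_\gamma=z_{1-\alpha}+z_\gamma>0$.

\begin{lemma}[Confounding]\label{lem:conf}
Suppose $\mathcal B_n$ is valid, with guaranteed power at least $\gamma$ against $\Delta_n$, on a set of positive prior probability. Then there are a Borel set $K$ with $\mu(K)>0$ and positive numbers $s_n\to s_\gamma$ with the following property. For all large $n$, $K$ avoids every $h\in H$ with $\ip Lh=\Delta_n$ and $\sqrt n\norm{Ah}\le s_n$.
\end{lemma}
\begin{proof}
The functions $p_n(\cdot,\Delta)$ are Borel. Egorov's theorem gives a set $K$ of positive probability and numbers $\epsilon_n\to0$ such that $p_n(\cdot,0)\le\alpha+\epsilon_n$ and $p_n(\cdot,\Delta_n)\ge\gamma-\epsilon_n$ on $K$. For large $n$ take $s_n=z_{1-\alpha-\epsilon_n}+z_{\gamma-\epsilon_n}-1/n$. If $\theta$ and $\theta-h$ were both in $K$, then \eqref{eq:NP} would give $p_n(\theta,\Delta_n)<\gamma-\epsilon_n$.
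\end{proof}

\begin{theorem}[Optimality without honesty]\label{thm:main}
Make Assumption~\ref{ass:model}. Fix $\gamma\in(\alpha,1)$ and any non-random sequence $\Delta_n>0$.
\begin{enumerate}[(i)]
\item The following are equivalent.
\begin{enumerate}[(a)]
\item Some sequence of intervals is valid, with guaranteed power at least $\gamma$ against $\Delta_n$, on a set of positive prior probability.
\item There are non-random $m_n$, $\bar B_n=R_nb(m_n)$ and positive $s_n\to s_\gamma$ with
\[
2\bar B_n+s_n\cdot se_n(m_n)\le\Delta_n,
\]
such that almost surely the bias of $\hat\beta_{m_n}$ is at most $\bar B_n$ in absolute value for all large $n$.
\item Some sequence of bias-aware intervals is valid, with guaranteed power at least $\gamma$ against $\Delta_n$, at almost every $\theta$.
\end{enumerate}
\item Let $p_n^*$ belong to the bias-aware intervals that Lemma~\ref{lem:calib} gives for $(\Delta_n,s_\gamma)$, and let $p_n$ belong to any intervals. For every set $\mathcal N$ of sample sizes,
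\begin{align*}
&\mu\{p^*_n(\theta,0)>\alpha\text{ or }p^*_n(\theta,\Delta_n)<\gamma\text{ for some }n\in\mathcal N\}\\
&\qquad\le C\,\mu\{p_n(\theta,0)>\alpha\text{ or }p_n(\theta,\Delta_n)\le\gamma\text{ for some }n\in\mathcal N\}.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The remark after \eqref{eq:power} shows that (b) implies (c), and (c) plainly implies (a). Assume (a). Take $K$ and $s_n$ from Lemma~\ref{lem:conf}, and take $(m_n,R_n)$ from Lemma~\ref{lem:calib} applied to $(\Delta_n,s_n)$. The inequality in (b) then holds. When $m_n=\infty$ the bias is zero. For all other large $n$, the set $K$ avoids $h_n=2R_nu_{m_n}$, and $\norm{Ah_n}\le s_n/\sqrt n\to0$. By Lemma~\ref{lem:01}, almost surely $|Z_{m_n}|\le R_n$ for all but finitely many of them. This is (b).

(ii) Let $K$ be the complement of the event on the right. By \eqref{eq:NP}, it avoids $2R_nu_{m_n}$ for every $n\in\mathcal N$ with $m_n<\infty$. Up to a null set, the event on the left requires $|Z_{m_n}|>R_n$ for one such $n$. Apply Proposition~\ref{prop:key}.
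\end{proof}

Part (i) is a dichotomy. Either a bias-aware interval meets the requirement at almost every truth, or every interval fails it at almost every truth. Part (ii) is its finite-sample form, with a constant that does not depend on the prior, the target or the sample sizes.

A two-sided interval must also guard its other end. For length, the bias-aware form is then optimal up to a small factor.

\begin{corollary}[Two-sided length]\label{cor:twosided}
Make Assumption~\ref{ass:model} and let $\alpha<1/2$. Suppose that, on a set of positive prior probability, some intervals are valid and have length at most a non-random $d_n>0$ with probability approaching one. Then some intervals $\hat\beta_{m_n}\pm(\bar B_n+z_{1-\alpha/2}\,se_n(m_n))$ are valid at almost every $\theta$ and have length at most $(z_{1-\alpha/2}/z_{1-\alpha}+o(1))\,d_n$. At $\alpha=0.05$ the factor is about $1.19$.
\end{corollary}
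\begin{proof}
An interval of length at most $d_n$ that covers $\beta$ excludes $\beta-(1+1/n)d_n$. So (a) of Theorem~\ref{thm:main} holds with $\Delta_n=(1+1/n)d_n$ and $\gamma=1-\alpha$. Statement (b), with $s_n\to2z_{1-\alpha}$, gives both the coverage and the length.
\end{proof}

\subsection{Primitive conditions and the frontier}\label{sect:frontier}

Theorem~\ref{thm:main} reduces the problem to finding the radii that the bias process eventually respects. For large $m$ put $\lambda(m)=\log\log(1/v(m))$.

\begin{lemma}[Iterated logarithm]\label{lem:lil}
Make Assumption~\ref{ass:model}.
\begin{enumerate}[(i)]
\item For any countable set of finite tunings, almost surely $|Z_m|\le\sqrt{2\lambda(m)}+1$ for all large $m$ in that set.
\item Let $m_n\uparrow\infty$ with $m_{n+1}/m_n\to1$ and $\liminf_n\lambda(m_n)(1-r(m_n))>0$. Then almost surely $\limsup_nZ_{m_n}/\sqrt{2\lambda(m_n)}=1$.
\end{enumerate}
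\end{lemma}
\begin{proof}
(i) Let $x_k=\sqrt{2\log k}+1/2$ for $k\ge2$. Divide the tunings with $k\le\log(\norm L/b(m))<k+1$ into $\lceil x_k^2\rceil$ groups, on each of which $\log b$ varies by at most $x_k^{-2}$. By Lemma~\ref{lem:process}(ii) and (iii), the probability that one of these $|Z_m|$ exceeds $x_k$ is at most $Cx_k^2\bar\Phi(x_k)$. This is summable in $k$, so the Borel--Cantelli lemma applies. Since $b(m)\ge v(m)/\norm L$, the index $k$ of a tuning $m$ satisfies $\log k\le\lambda(m)+o(1)$, which gives the claim.

(ii) The numbers $\ell_n=\log(1/v(m_n))$ increase to infinity. Their increments are at most $\log(m_{n+1}/m_n)\to0$, because $r(m)\le1$. Fix $\eta\in(0,1)$ and let $n_k$ be the first $n$ with $\ell_n\ge k^{1+\eta}$. Then $\ell_{n_k}=k^{1+\eta}+o(1)$ and $\lambda(m_{n_k})\sim(1+\eta)\log k$. By Lemma~\ref{lem:process}(ii) and \eqref{eq:elast}, for $m\le m'$,
\begin{equation}\label{eq:decay}
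\rho(m,m')^2\le\frac{v(m')/v(m)}{(1-r(m))(1-r(m'))}.
\end{equation}
The correlations among the $N$ variables $Z_{m_{n_k}}$, $N<k\le2N$, are therefore $O(e^{-N^\eta/2}\log N)$. By Slepian's inequality, applied against an equicorrelated vector, their maximum exceeds $(1-\eta)\sqrt{2\log N}$ with probability approaching one. So the upper limit is almost surely at least $(1-\eta)/\sqrt{1+\eta}$. Let $\eta\downarrow0$, and use (i) for the reverse inequality.
\end{proof}

\begin{assumption}\label{ass:rv}
For some $r\in[0,1]$ and every $c>0$, $v(cm)/v(m)\to c^{-r}$ as $m\to\infty$.
\end{assumption}

Since $v$ is convex, its derivative lies between neighbouring difference quotients, and Assumption~\ref{ass:rv} gives $r(m)\to r$. Define
\[
\lambda_n=\lambda(n),\qquad a_n=\sqrt{\lambda_nv(n\lambda_n)},\qquad \kappa_r^2=8^{1-r}r^{-r}(1-r)^{-(1-r)},\qquad s(\xi)=(\xi/\kappa_r)^{1/r},
\]
with $0^0=1$. For $r=0$ read $s(\xi)=0$ if $\xi<\sqrt8$ and $s(\xi)=\infty$ if $\xi>\sqrt8$. For $r>0$, $\lambda_n=\log\log n+O(1)$.

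\begin{theorem}[The almost-sure power frontier]\label{thm:frontier}
Make Assumptions~\ref{ass:model} and \ref{ass:rv}. Let $\Delta_n>0$ and $\Delta_n/a_n\to\xi\in[0,\infty)$, with $\xi\ne\sqrt8$ if $r=0$. Put $\pi(\xi)=\Phi(s(\xi)-z_{1-\alpha})$.
\begin{enumerate}[(i)]
\item Every sequence of intervals has guaranteed power at most $\pi(\xi)$ at almost every $\theta$ at which it is valid.
\item If $\pi(\xi)>\alpha$, the bias-aware intervals with $m_n=cn\lambda_n$ and $R_n=\sqrt{2\lambda(m_n)}+1$ are valid, with guaranteed power $\pi(\xi)$, at almost every $\theta$. Here $c=8r/\big((1-r)s(\xi)^2\big)$ if $0<r<1$, and $c=1$ otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
For any $c>0$ let $m_n=cn\lambda_n$. Because $r(m)\le1$, this sequence has $\lambda(m_n)=\lambda_n+o(1)$ and $m_{n+1}/m_n\to1$. Also $v(m_n)\sim c^{-r}a_n^2/\lambda_n$. Let $h_n=\Delta_ne_{m_n}/v(m_n)$, so that $\ip L{h_n}=\Delta_n$. By \eqref{eq:elast},
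\begin{align}
\frac{2\lambda_nb(m_n)^2}{a_n^2}&\to2(1-r)c^{-r}, & \frac{se_n(m_n)^2}{a_n^2}&\to rc^{1-r},\label{eq:up}\\
\frac{\norm{h_n}^2}{\lambda_n}&\to\xi^2(1-r)c^r, & n\norm{Ah_n}^2&\to\xi^2rc^{r-1}.\label{eq:low}
\end{align}
If $0<r<1$ and $\xi>0$, the value of $c$ in (ii) satisfies
\begin{equation}\label{eq:cstar}
\xi^2(1-r)c^r=8,\qquad \xi^2rc^{r-1}=s(\xi)^2 .
\end{equation}

(i) If the claim fails, then for some $\gamma\in(\pi(\xi),1)$ the intervals are valid with guaranteed power at least $\gamma$ on a set of positive probability. Since $s_\gamma>s(\xi)$, there is a $c$ with
\[
\xi^2(1-r)c^r<8,\qquad \xi^2rc^{r-1}<s_\gamma^2 .
\]
Indeed, when \eqref{eq:cstar} applies take $c$ slightly below its solution, and otherwise take $c=1$. By \eqref{eq:low} and Lemma~\ref{lem:conf}, a set of positive probability avoids $h_n$ for all large $n$. Put $R_n=\norm{h_n}/2$. By Lemma~\ref{lem:01}, almost surely $|Z_{m_n}|\le R_n$ for all large $n$.

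This forces $R_n\to\infty$. Since $R_n^2=O\big(\lambda_n(1-r(m_n))\big)$, Lemma~\ref{lem:lil}(ii) applies and gives $\limsup_nR_n^2/(2\lambda_n)\ge1$. But \eqref{eq:low} gives $R_n^2/(2\lambda_n)\to\xi^2(1-r)c^r/8<1$, a contradiction.

(ii) By Lemma~\ref{lem:lil}(i), almost surely $|\hat B|\le\bar B_n$ for all large $n$, which gives validity. By \eqref{eq:power} and part (i), it remains to show that $(\Delta_n-2\bar B_n)/se_n(m_n)\to s(\xi)$. From \eqref{eq:up} and \eqref{eq:cstar}, the limit of $\big(2\bar B_n/a_n,\ se_n(m_n)/a_n\big)$ is $\big((1-r)\xi,\ r\xi/s(\xi)\big)$ if $0<r<1$. It is $(\sqrt8,0)$ if $r=0$, and $(0,1)$ if $r=1$. Each case gives the required limit.
\end{proof}

The frontier has the power-law shape of \citet[Lemma~3]{freeman2026}, and the prior now fixes the bound. To first order, almost-sure validity costs what honesty over the ball of radius $\sqrt{2\lambda_n}$ costs, although the truth almost surely lies in no ball at all.

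Guaranteed power is a lower limit, so one might hope that the loss is confined to rare sample sizes. The next theorem shows that passing to typical sample sizes changes the constant and leaves the rate unchanged.

\begin{theorem}[Power at most sample sizes]\label{thm:most}
Make Assumptions~\ref{ass:model} and \ref{ass:rv} with $0<r<1$. Let $\Delta_n>0$ and $\Delta_n/a_n\to\xi\in[0,\infty)$, and put $\pi_0(\xi)=\Phi\big(s(2\xi)/2-z_{1-\alpha}\big)$. Let $G$ be the set on which a sequence of intervals is valid. For every $\gamma\in(\pi_0(\xi),1)$,
\[
\frac1{\log N}\sum_{n\le N}\frac1n\,\mu\{\theta\in G:\ p_n(\theta,\Delta_n)\ge\gamma\}\ \longrightarrow\ 0 .
\]
If $\xi>0$, the intervals of Theorem~\ref{thm:frontier}(ii), tuned to $2\xi$, have $p_n(\theta,\Delta_n)\to\pi_0(\xi)$ in prior probability.
\end{theorem}
\begin{proof}
Take $m_n$ and $h_n$ as in the last proof, with $c$ such that
\[
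\xi^2(1-r)c^r<2,\qquad \xi^2rc^{r-1}<s_\gamma^2 .
\]
This is possible by \eqref{eq:cstar} at $2\xi$, and trivial if $\xi=0$. Fix $\epsilon>0$. By Egorov's theorem, validity is uniform on some $K\subset G$ with $\mu(G\setminus K)<\epsilon$. By \eqref{eq:NP} and \eqref{eq:low}, for large $n$ the inequality $p_n(\theta,\Delta_n)\ge\gamma$ implies $\theta-h_n\notin K$.

Choose $J$ and a set $F$ determined by $V$ with $\mu(K\triangle F)<\epsilon$. Since $V(h_n)\to0$, continuity of translation in $L^1(\mathbb R^J)$ gives $\mu\{\theta\in F,\ \theta-h_n\notin F\}\to0$. Hence
\begin{equation}\label{eq:most}
\mu\{\theta\in G:\ p_n(\theta,\Delta_n)\ge\gamma\}\le2\epsilon+o(1)+\mu\{\theta-h_n\in F\setminus K\}.
\end{equation}
The law of $\theta-h_n$ has density $\exp(-\norm{h_n}Z_{m_n}-\norm{h_n}^2/2)$. Let $\Lambda_n$ be this density multiplied by the indicator of $\{-Z_{m_n}\le\norm{h_n}+\lambda_n^{1/4}\}$. The truncation removes mass $\bar\Phi(\lambda_n^{1/4})\to0$, so the last term of \eqref{eq:most} is $\E[\Lambda_n\mathbf 1_{F\setminus K}]+o(1)$.

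By \eqref{eq:low} and the choice of $c$, there are $\eta\in(0,1/2)$ and $n_0$ such that $\Lambda_n\le(\log n)^{1-2\eta}$ for $n\ge n_0$. Enlarge $n_0$ so that $r/2\le r(m)\le(1+r)/2$ for $m\ge m_{n_0}$. For $n_0\le n\le n'\le N$,
\[
\E[\Lambda_n\Lambda_{n'}]\le\min\big\{(\log N)^{1-2\eta},\ \exp\ip{h_n}{h_{n'}}\big\}.
\]
By \eqref{eq:decay}, $\ip{h_n}{h_{n'}}=O\big((n/n')^{r/4}\log\log N\big)$. This tends to zero uniformly over the pairs with $\log(n'/n)\ge(\log N)^\eta$. Under the weights $1/(nn'\log^2N)$, the other pairs have total weight $O((\log N)^{\eta-1})$. It follows that
\[
\bar\Lambda_N=\frac1{\log N}\sum_{n=n_0}^N\frac{\Lambda_n}n\qquad\text{satisfies}\qquad\limsup_N\E\bar\Lambda_N^2\le1 .
\]
By the Cauchy--Schwarz inequality, the logarithmic average of \eqref{eq:most} has upper limit at most $2\epsilon+\sqrt\epsilon$. Let $\epsilon\downarrow0$.

For the last claim, tuning to $2\xi$ gives $\bar B_n/a_n\to(1-r)\xi$ and $se_n(m_n)/a_n\to2r\xi/s(2\xi)$. Since $b(m_n)/a_n\to0$, also $\hat B/a_n\to0$ in prior probability. Substitute in \eqref{eq:power}.
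\end{proof}

For $0<r<1$ the posterior standard deviation $\sqrt{v(n)}$ is $o(a_n)$. The case $\xi=0$ therefore covers alternatives any fixed number of posterior standard deviations away. Against them a valid interval has no power beyond $\alpha$ at most sample sizes.

The obvious repair for a credible interval is to widen it. This does not reach the frontier, because the posterior mean carries too much bias.

\begin{corollary}[Widened credible intervals]\label{cor:credible}
Make Assumptions~\ref{ass:model} and \ref{ass:rv} with $0<r<1$. Let $\mathcal B_n=[\hat\beta_n-\chi_n,\ \hat\beta_n+\chi_n']$ be built on the posterior mean $\hat\beta_n$, with non-random $\chi_n\in\mathbb R$ and $\chi'_n\in(-\infty,\infty]$. Put
\[
\bar B^0_n=\sqrt{2(1-r)\,v(n)\log\log n}.
\]
If $\limsup_n\Delta_n/\bar B_n^0<2$, the guaranteed power is at most $\alpha$ at almost every $\theta$ at which $\mathcal B_n$ is valid. Moreover $\bar B_n^0/a_n=(\log\log n)^{r/2+o(1)}\to\infty$.
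\end{corollary}
\begin{proof}
Suppose $\mathcal B_n$ is valid at $\theta$ with guaranteed power above $\alpha$. An interval that lies below $\beta-\Delta_n$ also misses $\beta$. So both $\Pr_\theta\{\hat\beta_n-\beta>\chi_n-\Delta_n\}$ and $\Pr_\theta\{\hat\beta_n-\beta\le\chi_n\}$ have positive lower limits. Since $se_n(n)=O(b(n))$, there are integers $M$ and $n_0$ with
\[
\chi_n-\Delta_n-Mb(n)\le-b(n)Z_n\le\chi_n+Mb(n)\qquad(n\ge n_0).
\]
If such $\theta$ have positive probability, one pair $(M,n_0)$ serves a set $K$ of positive probability. For $n\ge n_0$, this set avoids $h_n=2R_nu_n$ with $R_n=\Delta_n/(2b(n))+M+1$. By \eqref{eq:elast}, $\norm{Ah_n}=O(R_n/\sqrt n)\to0$. Lemma~\ref{lem:01} gives $|Z_n|\le R_n$ eventually, almost surely. As $\limsup_nR_n/\sqrt{2\lambda_n}<1$, this contradicts Lemma~\ref{lem:lil}(ii). The last claim follows from $v(n)/v(n\lambda_n)=\lambda_n^{r+o(1)}$.
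\end{proof}

An honest procedure cannot learn the size of its bound from the data \citep{low1997,ak2018}. An almost surely valid one can. Let $\mu_\tau$ be the law of $\tau\theta$ under $\mu$, and keep $a_n$ at its value for $\tau=1$.

\begin{corollary}[The scale need not be declared]\label{cor:scale}
Make Assumptions~\ref{ass:model} and \ref{ass:rv} with $0<r<1$, and fix $\gamma\in(\alpha,1)$. There is one sequence of intervals that, for every $\tau>0$ and at $\mu_\tau$-almost every $\theta$, is valid with guaranteed power $\gamma$ against $\Delta_n=\tau^{1-r}\kappa_rs_\gamma^r\,a_n$. Even with $\tau$ known, no intervals are valid with higher guaranteed power on a set of positive $\mu_\tau$-probability.
\end{corollary}
\begin{proof}
Using $\mu_\tau$ amounts to replacing $(A,L)$ by $(\tau A,\tau L)$. This replaces $v(m)$ by $\tau^2v(\tau^2m)$ and multiplies $a_n$ by $\tau^{1-r}+o(1)$. Theorem~\ref{thm:frontier}(i) gives the second claim.

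For the first, split the sample. Let $n_1=\sqrt n$ and $n_2=n-n_1$, and draw an independent copy $W'$ of the noise. Then
\[
y^{(1)}=y+\sqrt{n_2/(nn_1)}\,W',\qquad y^{(2)}=y-\sqrt{n_1/(nn_2)}\,W'
\]
are independent given $\theta$, with sample sizes $n_1$ and $n_2$. Write $g_j=A^*q_j$ with $q_j\in H$, and let $J_n\to\infty$ so slowly that $\max_{j\le J_n}\norm{q_j}^2=o(n_1)$. Put $\hat\tau^2=J_n^{-1}\sum_{j\le J_n}\ip{q_j}{y^{(1)}}^2$. By the strong law for the $\ip{g_j}\theta^2$, at $\mu_\tau$-almost every $\theta$ the estimate $\hat\tau$ converges to $\tau$ in probability.

Apply Definition~\ref{def:ba} to $y^{(2)}$ with
\[
m=\lceil c\hat\tau^2n\lambda_n\rceil,\qquad R=\hat\tau\sqrt{2\lambda_n},\qquad c=\frac{8r}{(1-r)s_\gamma^2}.
\]
By \eqref{eq:up} with $c\tau^2$ in place of $c$, the probability limits of $\bar B/a_n$ and $se/a_n$ are $\tau^{1-r}$ times the limits in the proof of Theorem~\ref{thm:frontier}(ii) at $\xi=\kappa_rs_\gamma^r$. Both are positive. Lemma~\ref{lem:lil}(i), applied to $\theta/\tau$ and integer tunings, gives $|\hat B|\le\bar B+o_p(a_n)$. Formula \eqref{eq:power}, conditional on $y^{(1)}$, now gives the coverage and the power.
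\end{proof}

\section{Application to regression discontinuity}\label{sect:app}

In Example~\ref{ex:rd}, normalise the covariance on each side as $(2\pi)^{-1}\int e^{i\omega x}S(\omega)\,d\omega$. Assumption~\ref{ass:model} holds because $S$ is bounded and the processes are continuous in mean square. Estimating a stationary process at the end of a half-line, in white noise of variance $1/m$, has mean squared error $(2\pi m)^{-1}\int\log(1+mS(\omega))\,d\omega$ \citep{yj1955,gsv2005}. Adding the two sides and rescaling $\omega$ by $(m\tau^2)^{1/p}$ gives
\[
v(m)=\frac1{\pi m}\int_{\mathbb R}\log\big(1+mS(\omega)\big)\,d\omega\ \sim\ \frac{2\tau^{2/p}}{\sin(\pi/p)}\;m^{-(1-1/p)} .
\]
For smoothness two, $p=5$, so $r=4/5$ and $\kappa_r^2=5/2$. By Theorem~\ref{thm:frontier}, the smallest multiple of $a_n$ at which a valid interval can guarantee power $\gamma$ is asymptotically
\[
\Delta_n=\sqrt{5/2}\;(z_{1-\alpha}+z_\gamma)^{4/5}\,(\log\log n)^{1/10}\,\sqrt{v(n)} .
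\]
At $\alpha=0.05$ and $\gamma=0.8$ the leading constant is about $3.28$. The optimal estimator is the posterior mean after the prior variance is multiplied by about $5.2\log\log n$. Its dead zone $2\bar B_n$ is one fifth of $\Delta_n$. Its ratio of bound to standard error tends to $s_\gamma/8$, which is the optimal ratio for one-sided honest intervals in \citet{ak2020}.

By Corollary~\ref{cor:credible}, a widened credible interval instead has a dead zone of half-width $\sqrt{8/5}\,(\log\log n)^{1/2}\sqrt{v(n)}$. Iterated logarithms grow very slowly, so these expressions rank procedures in the limit and are not numerical approximations at a given $n$. The finite-sample comparison is Theorem~\ref{thm:main}(ii).

\section{Conclusion and recommendations}

For linear targets in white noise under a Gaussian prior, the power loss of bias-aware inference survives the removal of honesty. Pointwise validity on a set of positive probability already implies it, and bias-aware intervals attain the best guaranteed power against any given sequence of alternatives.

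Two recommendations follow. First, an analyst who holds such a prior and wants frequentist coverage can read the bound from the prior. It is about $\sqrt{2\lambda_n}$ prior standard deviations of the estimator's bias, and twice this is the dead-zone half-width that \citet{freeman2026} proposes to report. Second, when $0<r<1$, the prior variance should be inflated before the estimate is computed, and the scale of the prior can be estimated from the data.

Non-Gaussian priors, sampling with an unknown error distribution, and the exact two-sided optimum within the factor of Corollary~\ref{cor:twosided} are not treated here.

\end{document}
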